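# Resonantly-Damped Higher-Order Langevin Dynamics: The Optimal Forward Process at a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Langevin dynamics (HOLD) turn data into noise through a chain of auxiliary variables. Critical damping (HOLD++) tunes the chain for its asymptotic decay rate, but a diffusion model stops at a finite time $T$. We solve the design problem at that time. Under the standard normalization $\gamma_1=1$, for $T$ above an absolute constant and every order $2\le n\le T^2/\pi^2-1$, the smallest Wasserstein contraction factor is exactly

$$\exp\Big(-\sqrt{(2n-3)T^2-(n-1)^2\pi^2}\Big).$$

The minimizer is unique and has a closed form. It is not critically damped: its eigenvalues are equally spaced on a vertical line. We also prove that raising the order eventually stops helping. Over all orders and all parameters, the best factor is $\exp(-T^2/\pi+\pi/2+O(T^{-2}))$, and an order near $T^2/\pi^2$ achieves this. Critical damping misses this limit by a factor exponential in $T^2$, whatever order it uses.

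## 1 Introduction

A diffusion model runs a forward process for a time $T$ and then treats the result as pure noise. Critically-damped Langevin dynamics (Dockhorn et al., 2022) add a velocity to this process, and HOLD (Shi & Liu, 2024) adds further auxiliary variables. Sterling et al. (2025) derive, for each order $n$, the parameters for which the drift matrix $F$ has a single eigenvalue. They call the result HOLD++ and prove that, at fixed friction, it minimizes the largest real part of an eigenvalue.

Their formula raises a puzzle. When the first auxiliary variable is the velocity of the data, the eigenvalue is $-\sqrt{2n-3}$. Taken at face value, this promises arbitrarily fast convergence from a long enough chain, although the stationary speed of the data variable does not change. However, an eigenvalue only describes the limit $T\to\infty$. It does not say which parameters are best at the horizon actually used, which order to choose, or how much higher orders can gain.

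This work answers these three questions for the contraction factor $\|e^{FT}\|$. Its contributions are the following:

- A closed-form *resonant* parameter choice is given, for which $e^{FT}$ is a multiple of the identity.
- This choice is proven to be the unique optimum of its order, for large $T$ and all $2\le n\le T^2/\pi^2-1$.
- The optimum over all orders is found up to a factor $1+O(T^{-2})$. The shortest horizon giving contraction $\varepsilon$ satisfies $T^2=\pi\log(1/\varepsilon)+\pi^2/2+o(1)$, and order $n\sim\pi^{-1}\log(1/\varepsilon)$ suffices.
- Critical damping is proven to have a strictly worse exponent, even at its best order.
- No HOLD process forgets the data variable alone faster than $e^{-CT^2}$.

Section 2 reviews earlier work, and Section 3 illustrates the mechanism for $n=2$. Section 4 constructs the resonant dynamics, and Section 5 proves their optimality. Section 6 compares them with critical damping, and Section 7 concludes.

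## 2 Related Works

The third-order case of critical damping is due to Sterling & Bugallo (2025). The optimality theorem of Sterling et al. (2025) is consistent with our results. At fixed friction, their objective gives the same value to all matrices whose eigenvalues lie on one vertical line. The finite-horizon objective separates these matrices.

Lelièvre et al. (2013) and Guillin & Monmarché (2016) optimize the asymptotic rate of linear diffusions with a given Gaussian equilibrium. Under a noise budget, Arnold & Signorello (2022) attain the best rate with a prefactor arbitrarily close to one, using increasingly fast rotation. In two dimensions they observe that the propagator norm periodically touches the ideal exponential. Our Theorem 2 is a closed-form version of that observation for every order. Our main result, Theorem 3, concerns a different constraint: the speed of the data variable is fixed, while the noise and all other couplings are free.

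That constraint is the normalization of second-order lifts (Eberle & Lörler, 2024), for which a general lower bound on the relaxation time at accuracy $1/e$ is known. Brigati et al. (2024) compare this bound numerically with critically-damped third-order dynamics. For a single oscillator, Lelas et al. (2023) show that slight underdamping reaches an energy threshold sooner than critical damping. We know of no earlier finite-horizon optimum at general order under this normalization, and of no earlier $\sqrt{\log(1/\varepsilon)}$ law.

HOLD matrices are a form of Schwarz matrices, and it is classical that their spectra determine them (see Arlinskii & Tsekanovskii, 2006). The coefficients in Theorem 1 have the same form as those in a continued fraction of Ramanujan (Berndt, 1989, Chapter 12). Its proof uses the triangularization familiar from Sylvester–Kac matrices, and we claim no novelty for the algebraic identity itself. The main outside tool in the lower bounds is the interpolation theorem of Sarason (1967).

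## 3 The Simple Case, $n=2$

Let $F=\begin{pmatrix}0&1\\-1&-2a\end{pmatrix}$ with $0<a<1$, and put $b=\sqrt{1-a^2}$. Since $(F+aI)^2=-b^2I$,

$$e^{aT}e^{FT}=\cos(bT)\,I+\frac{\sin(bT)}{b}(F+aI).$$

This matrix has determinant one and squared Frobenius norm $2+4a^2\sin^2(bT)/b^2$. Therefore

$$\|e^{FT}\|=\exp\Big(-aT+\operatorname{arsinh}\frac{a|\sin bT|}{b}\Big).$$

Critical damping is the limit $a\to1$, which gives $(T+\sqrt{1+T^2})\,e^{-T}$. For $T>\pi$, the choice $b=\pi/T$ gives $e^{-\sqrt{T^2-\pi^2}}$, which is asymptotically smaller by a factor $2T$. A small loss in the decay rate removes the whole transient, because the two modes come back into phase at time $T$.

## 4 Methods

A *HOLD matrix* of order $n\ge2$ is

$$F=\sum_{j=1}^{n-1}\gamma_j(E_{j,j+1}-E_{j+1,j})-\xi E_{n,n},\qquad \gamma_j,\xi>0,$$

where the $E_{j,k}$ are matrix units. Positivity loses nothing: signs of the $\gamma_j$ can be absorbed into the coordinates, and a vanishing parameter prevents convergence. For data in $\mathbb R^d$ and a variance parameter $L^{-1}$, the forward process is

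$$dx_t=(F\otimes I_d)\,x_t\,dt+\sqrt{2\xi L^{-1}}\,(E_{n,n}\otimes I_d)\,dw_t .$$

The data occupy the first block, and the stationary law is $\mathcal N(0,L^{-1}I)$. The convention $\gamma_1=1$ says that the second block is the velocity of the first.

Our objective is the spectral norm

$$\rho_T(F)=\|e^{FT}\|.$$

It is the best constant in $W_2(p_T,p_T')\le\rho\,W_2(p_0,p_0')$ for two laws evolving under the process. Synchronous coupling gives the inequality, and point masses give equality. It is also the norm of the Markov semigroup on mean-zero functions in $L^2$ of the stationary law (see Arnold & Signorello, 2022, Theorem 2.4).

Throughout, $i=\sqrt{-1}$, and $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *For $a>0$ and $b\ge0$, let $F_n(a,b)$ be the HOLD matrix with*

$$\gamma_{n-j}^2=\frac{(n^2-j^2)(a^2+j^2b^2)}{4j^2-1}\quad(1\le j\le n-1),\qquad \xi=na. \tag{1}$$

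*Its eigenvalues are $-a+i(n+1-2k)b$ for $k=1,\dots,n$, and*

$$\gamma_1^2=\frac{a^2+(n-1)^2b^2}{2n-3}. \tag{2}$$

*Proof.* Put $A(x)=(n-\tfrac12-x)\big(a+ib(x+\tfrac12)\big)$. On even polynomials $P$ of degree at most $2n-2$, define

$$(MP)(x)=\frac{A(x)P(x+1)-A(-x)P(x-1)}{2x}.$$

The numerator is twice the odd part of $A(x)P(x+1)$. Hence $Mx^{2k}$ equals $\big(-a+i(n-1-2k)b\big)x^{2k}$ plus lower even powers, and $M$ has the stated eigenvalues.

Now use the values $P(j+\frac12)$, $0\le j\le n-1$, as coordinates. Since $A(n-\frac12)=0$ and $P(-\frac12)=P(\frac12)$, the matrix of $M$ is tridiagonal. Its only nonzero diagonal entry is $M_{0,0}=-na$, and

$$M_{j-1,j}M_{j,j-1}=-\frac{(n-j)(a+ijb)}{2j-1}\cdot\frac{(n+j)(a-ijb)}{2j+1}=-\gamma_{n-j}^2 .$$

The diagonal and these products determine the characteristic polynomial of a tridiagonal matrix. They agree with those of $F_n(a,b)$ read in reverse order. Equation (2) is the case $j=n-1$ of (1). ∎

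The case $b=0$ is HOLD++.

**Definition 1.** When $a_{n,T}^2:=2n-3-(n-1)^2\pi^2/T^2$ is positive, the *resonant dynamics* of order $n$ and horizon $T$ has the matrix $F_{n,T}=F_n(a_{n,T},\pi/T)$, with $a_{n,T}>0$.

By (2), this matrix has $\gamma_1=1$. By (1), none of its parameters exceeds the corresponding parameter of HOLD++.

When $b=\pi/T$, the eigenvalues $\lambda$ in Theorem 1 are distinct and share one value of $e^{\lambda T}$. Thus

$$\exp\big(TF_n(a,\pi/T)\big)=(-1)^{n-1}e^{-aT}I. \tag{3}$$

At other times, Newton interpolation at the nodes $\lambda_j=-a+i(2j-n+1)b$ gives

$$e^{Ft}=e^{\lambda_0t}\sum_{k=0}^{n-1}\frac1{k!}\Big(\frac{e^{2ibt}-1}{2ib}\Big)^k\prod_{j=0}^{k-1}(F-\lambda_jI).$$

The HOLD++ training algorithm therefore applies once its parameters and its matrix exponential are replaced by these.

## 5 Optimality of Resonant Damping

Sterling et al. (2025) consider two normalizations: fixed $\xi$ in their optimality theorem, and $\gamma_1=1$ in their algorithm. The first is now easy.

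**Theorem 2.** *For all $n\ge2$ and $\xi,T>0$, the minimum of $\rho_T$ over $\gamma_1,\dots,\gamma_{n-1}$ is $e^{-\xi T/n}$. It is attained by $F_n(\xi/n,\pi/T)$ and never by critical damping.*

*Proof.* We have $\rho_T(F)\ge(\det e^{FT})^{1/n}=e^{-\xi T/n}$, and (3) attains this bound. Equality forces $e^{FT}$ to be a multiple of an orthogonal matrix, and so diagonalizable. Under critical damping, $F$ and $e^{FT}$ each have a single Jordan block of size $n$. ∎

Under the second normalization $\xi$ is unbounded, so the determinant gives no information. The next theorem is our main result.

**Theorem 3.** *Consider HOLD matrices with $\gamma_1=1$. There is an absolute constant $T_0$ such that the following hold.*

*(a) For every $T>0$ and every such $F$, of any order, $\rho_T(F)\ge\exp(-T^2/\pi-7)$.*

*(b) If $T\ge T_0$ and $2\le n\le T^2/\pi^2-1$, then every such $F$ of order $n$ satisfies*

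$$\rho_T(F)\ge\exp\Big(-\sqrt{(2n-3)T^2-(n-1)^2\pi^2}\Big),$$

*with equality if and only if $F=F_{n,T}$.*

*(c) As $T\to\infty$, the infimum over all orders and all parameters is*

$$\inf_F\rho_T(F)=\exp\Big(-\frac{T^2}{\pi}+\frac\pi2+O(T^{-2})\Big).$$

*The resonant dynamics of order $\lfloor T^2/\pi^2\rfloor-1$ is within a factor $1+O(T^{-2})$ of this infimum.*

Solving (c) for $T$ gives the horizon stated in Section 1.

The proof balances two requirements. The condition $\gamma_1=1$ fixes the variance of a spectral density, and this forces many eigenvalues to lie close together. Strong contraction at time $T$ allows only about one eigenvalue per frequency interval of length $2\pi/T$. The resonant dynamics packs its eigenvalues at exactly this density.

### 5.1 From Matrices to Spectral Densities

Write $p(s)=\det(sI-F)=\prod_{j=1}^n(s+w_j)$. For $x\in\mathbb C^n$, put $h_x(t)=\sqrt{2\xi}\,e_n^\top e^{Ft}x$, and let $h=h_{e_1}$.

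**Lemma 1.** *All $w_j$ have positive real part, and $p$ determines $F$. Moreover,*

$$\|e^{Ft}x\|^2=\int_t^\infty|h_x(\tau)|^2\,d\tau. \tag{4}$$

*The Laplace transforms of the $h_x$ are exactly the functions $r/p$ with $r$ a polynomial of degree less than $n$. The transform of $h$ is a constant multiple of $1/p$. If $\mu_F$ is the probability measure with density proportional to $|p(i\omega)|^{-2}$, then*

$$\int\omega^{2k}\,d\mu_F=\|F^ke_1\|^2\quad(0\le k\le n-1),\qquad\text{so}\qquad\int\omega^2\,d\mu_F=\gamma_1^2. \tag{5}$$

*Proof.* We have $F+F^\top=-2\xi e_ne_n^\top$. Every eigenvector has a nonzero last entry, because $F$ is tridiagonal with nonzero couplings. These two facts give $\operatorname{Re}w_j>0$. Integrating $\frac{d}{dt}\|e^{Ft}x\|^2=-|h_x(t)|^2$ then gives (4).

Cramer's rule gives the form of the transforms, with a constant numerator when $x=e_1$. Every numerator occurs, since $x\mapsto h_x$ is injective by (4). Next, $h^{(k)}=h_{F^ke_1}$, and $h^{(k)}(0)=0$ for $k\le n-2$. Plancherel's theorem gives (5).

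Finally, let $P_k$ be the monic characteristic polynomial of the leading $k\times k$ block of $F+\xi E_{n,n}$. It has the parity of $k$, and

$$p=P_n+\xi P_{n-1},\qquad P_{k+1}=sP_k+\gamma_k^2P_{k-1}.$$

So $p$ determines $\xi,\gamma_{n-1},\dots,\gamma_1$ in turn. ∎

We will use the Cramér–Rao inequality in the following form. Let $V(\omega)=\log|p(i\omega)|^2$. Integration by parts gives $\int\omega V'\,d\mu_F=1$ and $\int (V')^2d\mu_F=\int V''d\mu_F$. By Cauchy–Schwarz,

$$1\le\int\omega^2\,d\mu_F\int V''\,d\mu_F,\qquad V''(\omega)=2\sum_j\operatorname{Re}\frac1{(w_j+i\omega)^2}. \tag{6}$$

### 5.2 From Contraction to Eigenvalue Counts

In Lemmas 2–4, we assume that

$$\rho_T(F)\le e^{-\ell},\qquad \ell=aT,\qquad a>0.$$

Then the points $z_j=w_j-a$ satisfy $\operatorname{Re}z_j\ge0$.

We use the following theorem of Sarason (1967), stated for the Hardy spaces of the right half-plane. Let $B$ be a finite Blaschke product and let $f\in H^\infty$. The compression of multiplication by $f$ to $H^2\ominus BH^2$ has norm

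$$\min\{\|f_1\|_\infty: f_1-f\in BH^\infty\},$$

and a rational $f_1$ attains the minimum.

**Lemma 2.** *There is a real rational function $\varphi$, with $|\varphi|\le1$ on $\operatorname{Re}s\ge0$, such that*

$$D(z)=1-\varphi(a+z)e^{zT}$$

*vanishes at $z_1,\dots,z_n$, counted with multiplicity.*

*Proof.* Take $B(s)=p(-s)/p(s)$, so that $H^2\ominus BH^2=\{r/p:\deg r<n\}$. By Lemma 1, $e^{FT}$ is unitarily equivalent to the left shift by $T$ on this space. The adjoint of that shift is the compression of multiplication by $e^{-sT}$.

Sarason's theorem gives a rational $f_1$ with $\|f_1\|_\infty\le e^{-\ell}$ that agrees with $e^{-sT}$ at the $w_j$, with multiplicity. The $w_j$ are symmetric under conjugation, so we may take $\varphi(s)=\frac12e^{\ell}\big(f_1(s)+\overline{f_1(\bar s)}\big)$. ∎

Let $\nu$ be the sum of the harmonic measures of the points $z_j$ in the right half-plane, viewed as a measure in $y=\operatorname{Im}z$. A point on the boundary contributes a unit mass. Then $\nu$ has total mass $n$, and

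$$\sum_j\Phi(z_j)=\int\Phi(iy)\,d\nu(y) \tag{7}$$

for every bounded harmonic $\Phi$ that is continuous up to the boundary.

On the strip $-a\le\operatorname{Re}z\le0$ we have $\operatorname{Re}D\ge0$. Let $\Lambda=\operatorname{Log}D$ be the principal logarithm there. It is defined except at isolated points of the imaginary axis, and $|\operatorname{Im}\Lambda|\le\pi/2$.

**Lemma 3.** *Let $G\ge0$ be Lipschitz with compact support, and let $\sigma\in\{1,-1\}$. Then*

$$\int G\,d\nu\le\frac T{2\pi}\int G\,dy+\frac1\pi\int G'(y)\operatorname{Im}\Lambda(iy)\,dy+\frac{\int G(y)\,|1-\sigma\varphi(a+iy)|\,dy}{\pi a(e^\ell-1)}. \tag{8}$$

The proof is in Appendix A. Approximate the indicator of a compact interval $I$ by trapezoids, for which $\int|G'|=2$. This gives the counting bound

$$\nu(I)\le1+\frac{T'|I|}{2\pi},\qquad T'=T+\frac4{a(e^\ell-1)}. \tag{9}$$

*Proof of Theorem 3(a).* Write $\rho_T(F)=e^{-\ell}$. We may assume $\ell\ge7$. The positive part of

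$$\operatorname{Re}\frac1{(a+iy)^2}=\frac{a^2-y^2}{(a^2+y^2)^2}$$

has maximum $a^{-2}$ and integral $a^{-1}$, and its superlevel sets are intervals. Apply (7) to $\Phi(z)=\operatorname{Re}(a+z+i\omega)^{-2}$, and apply (9) to each superlevel set. For every $\omega$, we obtain

$$V''(\omega)\le\frac{T'}{\pi a}+\frac2{a^2}.$$

By (5) and (6), the right side is at least one. Hence $a^2\le aT'/\pi+2\le(\ell+7)/\pi$, and

$$\frac{T^2}\pi=\frac{\ell^2}{\pi a^2}\ge\frac{\ell^2}{\ell+7}\ge\ell-7.\qquad∎$$

### 5.3 From Eigenvalue Counts to the Exact Optimum

Both (6) and (9) have some slack. To remove it, we compare the spectral density directly with that of the resonant dynamics.

Fix $0\le u\le a/\sqrt2$ and $v>u$. Put

$$N_u(t)=(t+a^2-u^2)^2+4a^2u^2,\qquad\beta_1=\sqrt{a^2+\tfrac12(u^2+v^2)},$$

and define

$$g(y)=\log\left|\frac{(a+iy)^2+v^2}{(a+iy)^2+u^2}\right|=\frac12\log\Big(1+\frac{2(v^2-u^2)(\beta_1^2-y^2)}{N_u(y^2)}\Big). \tag{10}$$

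The function $g$ is even, decreases strictly to zero on $[0,\beta_1]$, and is negative beyond $\beta_1$. Since $|p(iv)|^2=\prod_j|w_j^2+v^2|$, equation (7) gives

$$2\log\left|\frac{p(iv)}{p(iu)}\right|=\int g\,d\nu. \tag{11}$$

**Lemma 4.** *There is an absolute constant $\ell_0$ with the following property. Suppose $\ell\ge\ell_0$, and let $m\ge2$ be an integer with $\beta:=m\pi/T\le a$. Put $y_k=(m+1-2k)\pi/T$ and $G=(g-g(\beta))_+$. Then*

$$\int G\,d\nu\le\sum_{k=1}^mG(y_k).$$

*The inequality is strict unless $\varphi\equiv(-1)^{m-1}$.*

The proof is in Appendix B. The integer $m$ need not equal the order of $F$.

Let $p_0$ be the characteristic polynomial of $F_0=F_m(a,\pi/T)$, and define the even function $R(\omega)=|p(i\omega)/p_0(i\omega)|$. By (11) and Theorem 1,

$$2\log\frac{R(v)}{R(u)}=\int g\,d\nu-\sum_{k=1}^mg(y_k). \tag{12}$$

*Proof of Theorem 3(b).* Take $m=n$, $a=a_{n,T}$ and $b=\pi/T$, so that $F_0=F_{n,T}$. By (3), $F_0$ attains the stated value.

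We first check the hypotheses of Lemma 4. The assumption $b^2\le1/(n+1)$ gives

$$a^2\ge n-\frac4{n+1},\qquad a^2-\beta^2=2n-3-(2n^2-2n+1)b^2\ge\frac{n-4}{n+1}.$$

So $\beta\le a$ for $n\ge4$. For $n=2$ and $n=3$, the difference $a^2-\beta^2$ equals $1-5b^2$ and $3-13b^2$, which are positive for large $T$. Also $a^2\ge2/3$, so $aT\ge\ell_0$ once $T_0$ is large enough.

Suppose now that $F\ne F_0$ has order $n$, $\gamma_1=1$ and $\rho_T(F)\le e^{-aT}$. Since $\nu$ has mass $n$, the right side of (12) equals

$$\int\big(g-g(\beta)\big)\,d\nu-\sum_kG(y_k)\ \le\ \int G\,d\nu-\sum_kG(y_k)\ \le\ 0.$$

The second inequality is strict unless $\varphi\equiv(-1)^{n-1}$. In that case the zeros of $D$ are simple, so the $z_j$ are distinct points of $ib(n-1+2\mathbb Z)$. Because $p\ne p_0$, one of them has $|z_j|>\beta$, and then the first inequality is strict. In either case,

$$R(v)<R(u)\qquad\text{whenever }0\le u\le a/\sqrt2\text{ and }v>u. \tag{13}$$

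If $n=2$, then $p(0)=p_0(0)=\gamma_1^2=1$. Thus $R(0)=1=R(\infty)$. But (13) gives $R(0)>R(a/\sqrt2)\ge R(\infty)$, a contradiction.

If $n\ge3$, then $a^2\ge2$. By (13), $R(\omega)^{-2}-R(1)^{-2}$ has the sign of $\omega^2-1$. Hence

$$\int\frac{\omega^2-1}{|p(i\omega)|^2}\,d\omega-\frac1{R(1)^2}\int\frac{\omega^2-1}{|p_0(i\omega)|^2}\,d\omega>0.$$

Both integrals vanish by (5), which is again a contradiction. ∎

*Proof of Theorem 3(c).* Let $T$ be large. Take $m=\lfloor T^2/\pi^2\rfloor-1$, $b=\pi/T$ and $a_0=a_{m,T}$. The identity $a_0^2=b^{-2}-1-b^2(b^{-2}-m+1)^2$ gives

$$a_0T=\frac{T^2}\pi-\frac\pi2+O(T^{-2}).$$

Let $F$ have any order, with $\gamma_1=1$ and $\rho_T(F)=e^{-aT}$ for some $a\ge a_0$. It remains to show that $(a-a_0)T\le CT^{-2}$.

By part (a), $a=T/\pi+O(1/T)$. Also $\beta=mb=T/\pi+O(1/T)$, and $\beta\le a_0$ as in part (b). So $0\le a^2-\beta^2\le C$, and Lemma 4 applies.

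Let $0\le u\le1\le v$ with $u<v$. Then $\beta_1^2-\beta^2\le Cv^2$, and so $\beta_1-\beta\le Cv^2/T$. Using $N_u\ge a^4$ in (10), and using (9), we obtain

$$0<g(\beta)\le Cv^4T^{-4},\qquad\nu([-\beta_1,\beta_1])\le m+Cv^2.$$

We also have $g\le G+g(\beta)\mathbf 1_{[-\beta_1,\beta_1]}$. Lemma 4 and (12) therefore give

$$2\log\frac{R(v)}{R(u)}\le g(\beta)\big(\nu([-\beta_1,\beta_1])-m\big)\le Cv^6T^{-4}.$$

Put $W(\omega)=R(1)^2/R(\omega)^2$. The last bound shows that $W\ge1-C\omega^6T^{-4}$ for $|\omega|\ge1$, and that $W\le1+CT^{-4}$ for $|\omega|\le1$. Consequently,

$$(\omega^2-1)W(\omega)\ge\omega^2-1-C(1+\omega^8)T^{-4}.$$

Integrate against $\mu_{F_0}$, where $F_0=F_m(a,b)$. The left side integrates to zero, because $W\mu_{F_0}$ is proportional to $\mu_F$. By (2) and (5),

$$\frac{a^2-a_0^2}{2m-3}\le CT^{-4}\big(1+\|F_0^4e_1\|^2\big).$$

The vector $F_0^4e_1$ involves only the first four couplings of $F_0$. These are bounded by (1), since $a^2+m^2b^2\le Cm$. Thus $a^2-a_0^2\le CT^{-2}$, and dividing by $a+a_0\ge cT$ completes the proof. ∎

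## 6 Comparison with Critical Damping

The factor $\rho_T$ covers all initial conditions. The law of $x_T$ depends on the data only through the vector $e^{FT}e_1$, so one may ask whether our conclusions come from the auxiliary variables alone. They do not.

**Theorem 4.** *Let $T\ge1$ and $\gamma_1=1$.*

*(a) HOLD++ of any order satisfies $\|e^{FT}e_1\|\ge(2eT)^{-1/2}e^{-2T^2/9}$.*

*(b) Every HOLD matrix of any order satisfies $\|e^{FT}e_1\|\ge e^{-CT^2}$.*

*Proof of (a).* Put $k=2n-3$. By Lemma 1, $h(t)$ is proportional to $t^{n-1}e^{-\sqrt k\,t}$. Then (4) gives

$$\|e^{FT}e_1\|^2=\mathbb P\big(\operatorname{Poisson}(2T\sqrt k)\le k+1\big). \tag{14}$$

Let $x=2T/\sqrt k$. If $x\le1$, this probability is at least $1/2$, since $k$ is a median of $\operatorname{Poisson}(k)$.

If $x>1$, keep only the mass at $k$ and use $k!\le e\sqrt k\,(k/e)^k$. The probability is at least

$$\frac{e^{-k(x-1-\log x)}}{e\sqrt k}\ge\frac{e^{-kx^2/9}}{2eT}=\frac{e^{-4T^2/9}}{2eT}.$$

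Here we used $x^2/9-x+1+\log x>0$ on $[1,\infty)$. This function is positive at $x=1$ and at its only interior local minimum, $x=3$. ∎

Part (b) is proven in Appendix C.

To reduce the data signal to $\varepsilon$, HOLD++ therefore needs $T^2\ge(4.5-o(1))\log(1/\varepsilon)$ at every order. The resonant dynamics needs only $T^2=(\pi+o(1))\log(1/\varepsilon)$.

Table 1 evaluates (3) and (14) at $T=5$, the horizon of the image experiments of Sterling et al. (2025). This horizon lies outside the range of Theorem 3(b), but the gain is already visible. The last column shows the cost of imposing resonance at too high an order.

| Order $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| HOLD++ | 0.053 | 0.012 | 0.0067 | 0.0052 |
| Resonant | 0.020 | 0.0026 | 0.0024 | 0.016 |

*Table 1: The remaining data signal $\|e^{FT}e_1\|$ at $T=5$, with $\gamma_1=1$.*

## 7 Conclusion

The HOLD process that contracts most by a given large horizon is resonant, up to order about $T^2/\pi^2$. Its parameters come from the HOLD++ formula by replacing the squared eigenvalue with $a^2+j^2\pi^2/T^2$. Further auxiliary variables gain at most a factor $1+O(T^{-2})$, even though the asymptotic rate of HOLD++ grows without bound.

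These results concern the continuous-time forward process. They make no claim about score estimation, discretization cost or image quality. The constant $T_0$ is effective, but we have not computed it. The sharp constant in Theorem 4(b) remains open.

## A Proof of Lemma 3

**Removing the zeros and poles on the left.** We have $|\varphi(a+z)e^{zT}|<1$ on the line $\operatorname{Re}z=-a$. The same holds for all large $|z|$ to its left, because $|\varphi(\infty)|\le1$. By the argument principle, $D$ has equally many zeros and poles in $\operatorname{Re}z<-a$, and their number is finite.

Let $Q$ be the rational function with exactly these zeros and poles and with $Q(\infty)=1$. Let $K=\log Q$ on $\operatorname{Re}z\ge-a$, with $K(\infty)=0$. Then $D_1=D/Q$ is entire and has no zeros in $\operatorname{Re}z<0$. So $\Lambda-K$ extends to an analytic logarithm of $D_1$ on that half-plane.

This extension is bounded on $\operatorname{Re}z\le-\eta$ for every $\eta>0$. Indeed, for large $|z|$ in this region, both $D$ and $Q$ stay in a compact subset of the open right half-plane.

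**A pointwise bound.** For $0<\eta<a$, define

$$\Theta(z)=e^{-(z+\eta)T}\,\frac{D_1(z)}{\overline{D_1(-2\eta-\bar z)}},\qquad\operatorname{Re}z\ge-\eta.$$

This function is analytic, and it is bounded because $e^{-zT}D(z)=e^{-zT}-\varphi(a+z)$. It has modulus one on the boundary and vanishes at the $z_j$. The maximum principle gives

$$|\Theta(z)|\le\prod_j\left|\frac{z-z_j}{z+\bar z_j+2\eta}\right|,$$

with equality on the boundary.

Compare the inward normal derivatives of the logarithms of the two sides. With the Poisson kernel $\mathcal P_x(y)=x/(\pi(x^2+y^2))$, we get

$$\sum_j\mathcal P_{\eta+\operatorname{Re}z_j}(y-\operatorname{Im}z_j)\le\frac T{2\pi}-\frac1\pi\operatorname{Re}(\Lambda'-K')(-\eta+iy).$$

Multiply by $G$ and integrate. Since $\operatorname{Re}\Lambda'=\partial_y\operatorname{Im}\Lambda$, that term can be integrated by parts. Now let $\eta\to0$, using $|\operatorname{Im}\Lambda|\le\pi/2$ and dominated convergence. This gives (8) with its last term replaced by $\frac1\pi\int G(y)|K'(iy)|\,dy$.

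**Bounding $K'$.** Write $\zeta=-a+i\tau$ and $\psi=\sigma\varphi$. By Cauchy's formula,

$$|K'(iy)|=\frac1{2\pi}\left|\int_{\mathbb R}\frac{K(\zeta)}{(\zeta-iy)^2}\,d\tau\right|.$$

A function that is bounded and analytic on $\operatorname{Re}\zeta\le-a$ integrates to zero against this kernel. We may therefore replace $K$ by

$$\Lambda(\zeta)=-\sum_{k\ge1}\frac{\sigma^k}{k}\,\psi(i\tau)^ke^{k\zeta T}.$$

Next,

$$\psi(i\tau)^k=-2\operatorname{Re}\big(1-\psi(i\tau)^k\big)+\big(2-\psi(-i\tau)^k\big).$$

The second term contributes zero, because $\big(2-\psi(-a-\zeta)^k\big)e^{k\zeta T}$ is bounded and analytic on $\operatorname{Re}\zeta\le-a$.

For the first term, note that $\operatorname{Re}(1-\psi^k)\ge0$ and $|e^{k\zeta T}|=e^{-k\ell}$. Taking absolute values and applying the Poisson formula gives

$$|K'(iy)|\le\sum_{k\ge1}\frac{e^{-k\ell}}{ka}\operatorname{Re}\big(1-\psi(a+iy)^k\big)\le\frac{|1-\psi(a+iy)|}{a(e^\ell-1)}.$$

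The last step uses $|1-\psi^k|\le k|1-\psi|$. This proves (8). ∎

## B Proof of Lemma 4

Put

$$\sigma=(-1)^{m-1},\qquad\psi=\sigma\varphi,\qquad\delta=1-\psi(a)\in[0,2],\qquad\theta=\frac{v^2-u^2}{v^2+2a^2}.$$

By the maximum principle, $\delta=0$ only if $\psi\equiv1$. It is therefore enough to prove, for an absolute constant $\kappa>0$ and all large $\ell$, that

$$\int G\,d\nu-\sum_kG(y_k)\le\frac{\theta\beta\delta}a\Big(-\frac c\ell+Ce^{-\kappa\ell}\Big). \tag{15}$$

**Step 1: positive-real functions.** Let $q$ be analytic on $\operatorname{Re}s>0$, real on the real axis, and such that $\operatorname{Re}q\ge0$. The Schwarz–Pick lemma at the pair $s,\bar s$ gives

$$|\operatorname{Im}q(s)|\le\frac{|\operatorname{Im}s|}{\operatorname{Re}s}\operatorname{Re}q(s). \tag{16}$$

Together with Harnack's inequality, this gives

$$c\,q(a)\le\operatorname{Re}q(s)\le|q(s)|\le C\,q(a)\qquad\big(a/2\le\operatorname{Re}s\le a,\ \ |\operatorname{Im}s|\le a\big). \tag{17}$$

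In particular, $|1-\psi|\le C\delta$ on this rectangle.

**Step 2: the test function.** Let $\chi(w)=\log\frac{w^2+v^2}{w^2+u^2}$ on $\operatorname{Re}w>0$, with the branch that is real on the real axis. Put

$$f(z)=\tfrac12\big(\chi(a+z)+\chi(a-z)\big),$$

so that $f(iy)=g(y)$. We have

$$\chi'(w)=-\frac{2w(v^2-u^2)}{(w^2+v^2)(w^2+u^2)}.$$

Suppose $\operatorname{Re}w\ge a/4$ and $|w|\le3a$. Then $|w\pm iv|\ge c(a+v)$ and $|w\pm iu|\ge a/4$, so $|\chi'(w)|\le C\theta/a$. Cauchy's estimates give

$$|f^{(j)}(z)|\le C\theta a^{-j}\qquad\big(j=1,2,3,\ \ |\operatorname{Re}z|\le a/2,\ \ |\operatorname{Im}z|\le a\big). \tag{18}$$

In particular, $0\le G\le C\theta$ on its support $[-\beta,\beta]$.

We also need a lower bound on the slope at $\beta$. Differentiating (10) gives

$$-g'(\beta)=\frac{\beta(v^2-u^2)}{|(a+i\beta)^2+v^2|^2}\Big(2+2(\beta_1^2-\beta^2)\frac{N_u'(\beta^2)}{N_u(\beta^2)}\Big).$$

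The first denominator is at most $(v^2+2a^2)^2$, and $2(\beta_1^2-\beta^2)\ge v^2$. With $X=\beta^2+a^2-u^2\in[a^2/2,2a^2]$, we have

$$\frac{N_u'(\beta^2)}{N_u(\beta^2)}\ge\frac{2X}{X^2+2a^4}\ge\frac4{9a^2}.$$

Hence $-g'(\beta)\ge4\theta\beta/(9a^2)$.

Now $f'(i\beta)=-ig'(\beta)$. Since $f''$ is real on the real axis, (18) gives $|\operatorname{Im}f''(z)|\le C\theta|\operatorname{Im}z|/a^3$. Integrating $f''$ horizontally from $i\beta$, we get, for $0\le x\le a/2$,

$$\operatorname{Im}f'(i\beta-x)\ge\frac{\theta\beta}{a^2}\Big(\frac49-\frac{Cx}a\Big),\qquad|\operatorname{Re}f'(i\beta-x)|\le\frac{C\theta x}{a^2}. \tag{19}$$

**Step 3: subtracting the lattice.** Let $\Lambda_0(z)=\operatorname{Log}(1-\sigma e^{zT})$. The function $\operatorname{Im}\Lambda_0(iy)$ is a sawtooth of slope $T/2$. In $[-\beta,\beta]$, it jumps by $-\pi$ exactly at the points $y_k$. Integration by parts gives

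$$\sum_kG(y_k)=\frac T{2\pi}\int G\,dy+\frac1\pi\int G'(y)\operatorname{Im}\Lambda_0(iy)\,dy.$$

Subtract this from (8), and put $\Delta=\Lambda-\Lambda_0$. Both $g'(y)$ and $\operatorname{Im}\Delta(iy)$ are odd in $y$. Bounding the last term of (8) by Steps 1 and 2, we obtain

$$\int G\,d\nu-\sum_kG(y_k)\le\frac2\pi\operatorname{Im}\int_0^{i\beta}f'(z)\Delta(z)\,dz+C\,\frac{\theta\beta\delta}a\,e^{-\ell}. \tag{20}$$

**Step 4: moving the contour.** Let $r=\kappa a$, where $\kappa\le1/2$ is chosen below, and assume $\kappa\ell\ge1$. Replace the segment $[0,i\beta]$ by the path

$$0\ \to\ -r\ \to\ -r+i\beta\ \to\ i\beta.$$

This is allowed because $\Delta$ is analytic inside the rectangle and has only finitely many logarithmic singularities on its right edge.

On the bottom edge, $f'\Delta$ is real. This edge contributes nothing to the imaginary part.

On the left edge,

$$|\Delta(z)|\le\frac{e^{-\kappa\ell}}{1-e^{-\kappa\ell}}\,|1-\psi(a+z)|\le C\delta e^{-\kappa\ell}.$$

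By (18), this edge contributes at most $C\theta\beta\delta e^{-\kappa\ell}/a$.

The top edge contributes $\int_0^r\operatorname{Im}(f'\Delta)(i\beta-x)\,dx$. Fix $x\in(0,r]$ and put $t=e^{-xT}$. Because $\beta T=m\pi$, we have $\sigma e^{(i\beta-x)T}=-t$. Therefore

$$\Delta(i\beta-x)=-q_t(a-x+i\beta),\qquad q_t(s)=\operatorname{Log}\frac{1+t}{1+t\psi(s)}.$$

The function $q_t$ satisfies the hypotheses of Step 1, and

$$q_t(a)=-\log\Big(1-\frac{t\delta}{1+t}\Big)\ge\frac{t\delta}2.$$

By (16) and (17), at the point $i\beta-x$ we have

$$\operatorname{Re}\Delta\le-c\delta e^{-xT},\qquad|\operatorname{Im}\Delta|\le\frac{2\beta}a|\operatorname{Re}\Delta|.$$

Combining these bounds with (19) gives

$$\operatorname{Im}(f'\Delta)=\operatorname{Im}f'\,\operatorname{Re}\Delta+\operatorname{Re}f'\,\operatorname{Im}\Delta\le-\frac{\theta\beta}{a^2}\Big(\frac49-\frac{Cx}a\Big)|\operatorname{Re}\Delta|.$$

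Choose the absolute constant $\kappa$ so that the bracket is at least $1/4$ for $x\le\kappa a$. Since $\int_0^re^{-xT}dx\ge1/(2T)$, the top edge contributes at most $-c\theta\beta\delta/(a\ell)$.

Inserting the three contributions into (20) proves (15). ∎

## C Proof of Theorem 4(b)

Let $\varepsilon=\|e^{FT}e_1\|$. We may assume $\varepsilon^2\le1/2$. The plan is to find one mode that decays at rate $O(T)$ and is not too weakly excited by the data.

**Normalization.** Put $\tilde h(t)=c_0e^{-t/T}h(t)$, with $c_0>0$ chosen so that $\|\tilde h\|_2=1$. By (4), $c_0^2\le2e^2$. Therefore

$$\|\tilde h'\|_2\le C,\qquad\|t\tilde h\|_2\le CT,\qquad\int_T^\infty\tilde h^2\,dt\le2\varepsilon^2.$$

The Laplace transform $H$ of $\tilde h$ is a constant divided by $\prod_j(s+\tilde w_j)$, where $\tilde w_j=w_j+1/T$. Define the following functions of $\omega$:

$$u_j=\frac1{\tilde w_j+i\omega},\qquad U=\sum_ju_j=-\frac{H'}{H}(i\omega),\qquad S=\sum_j\operatorname{Re}(u_j^2).$$

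**Choosing a frequency.** Take expectations under the density $|H(i\omega)|^2/2\pi$. By Plancherel's theorem, $\mathbb E\,\omega^2\le C$ and $\mathbb E|U|^2\le CT^2$. The argument for (6) gives $\mathbb ES\ge c$. Cauchy–Schwarz with the weight $1+\omega^2$ gives $\mathbb E|H(i\omega)|^{-1}\le C$. Hence there is an $\omega$ at which

$$S\ge c\Big(1+\frac{|U|^2}{T^2}+\frac1{|H(i\omega)|}\Big). \tag{21}$$

Fix this $\omega$, and let $M=\max_j\operatorname{Re}u_j$. All $\operatorname{Re}u_j$ lie in $(0,T]$, so

$$S\le\sum_j(\operatorname{Re}u_j)^2\le M|U|,\qquad\sum_j|u_j|^2=2\sum_j(\operatorname{Re}u_j)^2-S\le2M|U|.$$

Combining the first bound with (21) gives

$$M\ge c/T,\qquad|U|\le CT^2M,\qquad|H(i\omega)|\ge cT^{-4}.$$

**Choosing a mode.** Let $j$ attain the maximum $M$, and put $w=\overline{\tilde w_j}$. Then $-w$ is a pole of $H$, and $|w-i\omega|=1/|u_j|\le1/M$. In particular, $1/T\le\operatorname{Re}w\le CT$. Using $\log|1+z|\le\operatorname{Re}z+|z|^2/2$, we find

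$$\log\left|\frac{H(i\omega)}{H(w)}\right|=\sum_k\log|1+(w-i\omega)u_k|\le\frac{2|U|}M\le CT^2.$$

Thus $|H(w)|\ge e^{-CT^2}$.

**Bounding the tail.** The transform of $t\mapsto\tilde h(t+T)$ is $rH$ for a real polynomial $r$ of degree less than $n$. The function

$$\big(e^{sT}-r(s)\big)H(s)=\int_0^Te^{s(T-t)}\tilde h(t)\,dt$$

is entire, so $r(-w)=e^{-wT}$.

The function $r(-s)H(s)$ belongs to the Hardy space and has the same modulus as $rH$ on the imaginary axis. It is therefore the Laplace transform of a function whose $L^2$ norm is at most $\sqrt2\,\varepsilon$. Evaluating at $s=w$ and applying Cauchy–Schwarz gives

$$e^{-T\operatorname{Re}w}\,|H(w)|\le\frac{\sqrt2\,\varepsilon}{\sqrt{2\operatorname{Re}w}}\le\varepsilon\sqrt T.$$

The left side is at least $e^{-CT^2}$, and so $\varepsilon\ge e^{-CT^2}$. ∎
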